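# Near-optimal selection of functional predictors for scalar-on-function regression models with an arbitrary fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar-on-function regression with $p$ deterministic predictors in a separable Hilbert space. At most $p_0$ predictors are active, and their coefficients obey a known bound in the norm of a user-chosen operator. The errors are Gaussian. Their covariance matrix is unknown, within a known convex family whose largest element is a multiple of the identity. We ask how large the active coefficients must be for a selector to make $k$ or more mistakes with probability at most $\delta^k$, for every $k$, where $\delta\le\min\{1/p,e^{-6}\}$. For every design, the answer is given by a Wasserstein modulus computed from the design, up to a factor of order $\sqrt{\log(2p_0)}$ and a fixed relative change in $p_0$. No restricted eigenvalue, irrepresentable or alignment condition is needed. The selector compares all pairs of supports by quadratic tests. For the usual criterion of exact recovery, we determine the threshold up to constants when $p_0$ is bounded, and up to $\sqrt{\log (2p)}$, with only $p$ tests, when $p_0=p$. For standardized predictors, we also give a sieve dimension that suffices for every design, and show that its order cannot be reduced in general.

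## 1 Introduction

A regression model with many functional predictors is useful only if the relevant predictors can be identified. This is harder than with scalar predictors. A single infinite-dimensional predictor can typically interpolate the responses, so the active set is identified only through the regularity of the coefficients.

We study the model
$$
Y_i=\sum_{j=1}^p\langle\beta_j,X_{ij}\rangle_{\mathbb H}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
in the framework of Fathi, Cremona and Severino (2025). The predictors are deterministic elements of a Hilbert space $\mathbb H$. The coefficients belong to a subspace $\mathbb K$, defined by an operator $K$ that need not be related to the covariance of the predictors. Their adaptive lasso, SOFIA, truncates the curves to the first $m$ eigenfunctions of $K$. Its selection guarantee rests on restricted eigenvalue, irrepresentable and minimum signal conditions for the truncated design.

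When conditions of this kind fail, we cannot tell whether the method is inadequate or the data are uninformative. We therefore ask the following question. *Given the observed curves and the operator $K$, what is the smallest signal at which any method can select the active predictors?*

The answer has a simple form. For two candidate supports, put a centered Gaussian prior on the coefficients of each. The responses then have two centered Gaussian laws. Roughly, selection is possible when the squared Wasserstein distance between these laws always exceeds a multiple of $\sigma^2\log p$ for each predictor on which the supports differ, and it is impossible otherwise.

### 1.1 Related works

Guo, Li and Hsing (2023) prove selection consistency of a functional elastic net for Gaussian random designs, under a functional irrepresentable condition. Wu, Luo and Zhang (2026) extend that method to generalized models and add a consistent information criterion, under conditions on the covariance operators. The lower bounds in both works concern prediction. Roche (2023) proves oracle inequalities for prediction in general Hilbert spaces.

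For scalar predictors, it is classical to compare the separation between supports with $\log p$ per differing variable (Wainwright, 2009; Shen, Pan and Zhu, 2012). Wahl (2014) develops this approach for additive models whose component spaces have angles bounded away from zero. Matching nonparametric bounds are known in diagonal settings. They cover detection (Ermakov, 1990; Ingster and Suslina, 2003), composite hypotheses (Comminges and Dalalyan, 2013), selection in additive white noise models (Butucea and Stepanova, 2017), and a single functional predictor (Hilgert, Mas and Verzelen, 2013). The use of Gaussian priors for lower bounds comes from this literature.

The idea of describing a minimax risk by a modulus, for every design, follows Donoho (1994), who treats linear functionals. Goldenshluger, Juditsky and Nemirovski (2015) obtain near-optimal tests between convex hypotheses. A lower bound on the norm of a function, however, does not define a convex set. Juditsky and Nemirovski (2016) construct quadratic tests for such hypotheses by convex programming, allowing an uncertain error covariance, and bound their errors from above. This is the closest precedent for our pairwise tests. We are not aware of a matching lower bound for selection under a general functional design.

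### 1.2 Our contributions

Our main result, Theorem 1, bounds the selection threshold from above and below by the same modulus. It holds for every fixed design, every operator $K$, and all $n$, $p$ and $p_0$. The errors are Gaussian and may be heteroscedastic or serially dependent, with a covariance known only to lie in a convex family. The criterion requires a geometric tail for the number of mistakes. The two bounds differ by a factor of order $\sqrt{\log(2p_0)}$ and by a fixed relative change in $p_0$. Section 5 shows that the logarithmic factor cannot be removed from this comparison.

The main step is the lower bound. An optimal transport coupling turns any obstruction to our quadratic tests into an obstruction to all selectors.

Corollary 1 and Theorem 2 treat ordinary exact recovery, for bounded $p_0$ and for $p_0=p$. For intermediate sparsity, we do not determine the threshold under that weaker criterion.

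Fathi et al. (2025) leave the choice of the sieve dimension open. Theorem 3 gives a rule for selection that depends on $K$ and not on the standardized design, and shows that its order is sharp under explicit growth conditions.

## 2 Mathematical framework

Let $\mathbb H$ be a real separable Hilbert space. Let $K=\sum_l\theta_l\,v_l\otimes v_l$, where $\{v_l\}$ is an orthonormal basis and $\theta_1\ge\theta_2\ge\dots>0$ is summable. The space $\mathbb K$ consists of the $h\in\mathbb H$ with
$$
\|h\|_{\mathbb K}^2=\sum_l\theta_l^{-1}\langle h,v_l\rangle_{\mathbb H}^2<\infty .
$$
We write $h^{(m)}$ for the projection of $h$ on $\mathbb K^{(m)}=\operatorname{span}\{v_1,\dots,v_m\}$.

### 2.1 Model

Define $A_j:\mathbb K\to\mathbb R^n$ by $A_jh=(\langle h,X_{ij}\rangle_{\mathbb H})_{i\le n}$, and put $A\beta=\sum_jA_j\beta_j$. Model (1) reads $Y=A\beta+\varepsilon$.

**Assumption 1.** The predictors are deterministic and $\varepsilon\sim N(0,V)$. The unknown matrix $V$ belongs to a known convex set $\mathcal V$. For some $\sigma>0$, we have $\sigma^2I\in\mathcal V$ and $0\preceq V\preceq\sigma^2I$ for all $V\in\mathcal V$.

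The choice $\mathcal V=\{\sigma^2I\}$ gives independent errors with known variance. Multiples of the identity, diagonal matrices and Toeplitz matrices give unknown variance, heteroscedasticity and stationary dependence, respectively.

We measure the signal of predictor $j$ by $\|R_j\beta_j\|$. Here $R_1,\dots,R_p$ are bounded operators from $\mathbb K$ to a Hilbert space, all with the same operator norm $r>0$. The main examples are $\|\beta_j\|_{\mathbb H}$ and $\|\beta_j^{(m)}\|_{\mathbb K}$. Let $S(\beta)=\{j:\beta_j\ne0\}$.

**Assumption 2.** For known $b>0$ and $p_0\ge1$, the coefficients belong to
$$
\Theta(p_0,\rho)=\Big\{\beta\in\mathbb K^p:\ |S(\beta)|\le p_0,\ \max_j\|\beta_j\|_{\mathbb K}\le b,\ \|R_j\beta_j\|\ge\rho\ \text{ for all }j\in S(\beta)\Big\}.
$$

### 2.2 Selection thresholds

A selector $\hat S$ is a measurable function of $Y$, which may depend on the design. We call it *$u$-reliable* on $\Theta(p_0,\rho)$ if
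$$
\sup_{\beta\in\Theta(p_0,\rho),\,V\in\mathcal V}P_{\beta,V}\big(|\hat S\triangle S(\beta)|\ge k\big)\le e^{-ku}\qquad\text{for all integers }k\ge1. \tag{2}
$$
Let $\rho^*(p_0,u)$ be the infimum of the $\rho>0$ for which such a selector exists. Let $\rho^{\rm ex}(p_0,u)$ be the same infimum when (2) is required only for $k=1$. Clearly $\rho^{\rm ex}\le\rho^*$.

With $u=\log p$, a reliable selector recovers the support with probability at least $1-1/p$. On that event, any estimator refitted on $\hat S$ equals its oracle counterpart.

### 2.3 Transport modulus

For positive semidefinite $n\times n$ matrices $C$ and $C'$, let $W^2(C,C')$ be the minimum of $E\|z-z'\|^2$ over all couplings of $z\sim N(0,C)$ and $z'\sim N(0,C')$. Then $W$ is a continuous metric, and
$$
\begin{aligned}
W^2(C,C')&=\operatorname{tr}C+\operatorname{tr}C'-2\operatorname{tr}(C^{1/2}C'C^{1/2})^{1/2}\\
&=\sup_{T\succ0}\big\{\operatorname{tr}[(I-T)C]+\operatorname{tr}[(I-T^{-1})C']\big\}.
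\end{aligned}\tag{3}
$$
See Bhatia, Jain and Lim (2019). The singular case follows by adding a vanishing multiple of $I$ to both matrices. By (3), $W^2$ is jointly convex.

Let $S\neq S'$ be subsets of $\{1,\dots,p\}$. Define $\mathcal C(S,S';\rho)$ as the set of matrices $\operatorname{Cov}(Ag)+V$, where $V\in\mathcal V$ and $g$ is a centered Gaussian element of $\mathbb K^p$ such that
$$
g_j=0\ \ (j\notin S),\qquad E\|g_j\|_{\mathbb K}^2\le b^2\ \ (j\in S),\qquad E\|R_jg_j\|^2\ge\rho^2\ \ (j\in S\setminus S'). \tag{4}
$$
These constraints are linear in the covariance of $g$, so the set is convex. It is also bounded. For $t>0$, put
$$
\omega_{S,S'}(t,b)=\sup\big\{\rho\ge0:\ W^2(C,C')\le\sigma^2t\ \text{ for some }C\in\mathcal C(S,S';\rho),\ C'\in\mathcal C(S',S;\rho)\big\}.
$$
This number lies in $[0,br]$. The *transport modulus* of the design is
$$
\omega(p_0,u)=\max_{S\ne S',\ |S|,|S'|\le p_0}\ \omega_{S,S'}\big(|S\triangle S'|\,u,\ b\big). \tag{5}
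$$

## 3 Theoretical results

Assumptions 1 and 2 hold throughout. We begin with a concentration inequality whose right-hand sides are, up to sign, the two terms of the supremum in (3).

**Lemma 1 (Concentration of quadratic statistics).** *Let $T\succ0$ and $H=2(I-T)(I+T)^{-1}$. Let $Y\sim N(\mu,V)$ with $V\preceq\sigma^2I$, and put $C=E[YY^\top]$. Then*
$$
\log Ee^{Y^\top HY/(4\sigma^2)}\le\frac{\operatorname{tr}[(T^{-1}-I)C]}{4\sigma^2},\qquad
\log Ee^{-Y^\top HY/(4\sigma^2)}\le\frac{\operatorname{tr}[(T-I)C]}{4\sigma^2}.
$$

This is a case of the Gaussian infimum-convolution inequality (Maurey, 1991; Bobkov and Götze, 1999). Section S1.2 gives a direct proof and derives a test between any two supports. Combining these tests gives the first half of our main result.

**Theorem 1 (Selection threshold).** *Let $u\ge\max\{6,\log p\}$. The following hold for every design and every operator $K$.*

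*(i) For every $\rho>5\,\omega(p_0,u)$, there is a $u$-reliable selector on $\Theta(p_0,\rho)$, built from quadratic tests between pairs of supports. Hence*
$$
\rho^*(p_0,u)\le5\,\omega(p_0,u).
$$

*(ii) For every $\eta\in(0,1]$,*
$$
\rho^*\big(\lfloor(1+\eta)p_0\rfloor,u\big)\ \ge\ \frac{\eta\;\omega(p_0,u)}{160\sqrt{\log(17p_0)}}.
$$

The proof is in Sections S1.3 and S1.4. The constants do not depend on $n$, $p$, $K$, the dependence between the predictors, or the family $\mathcal V$. The lower bound holds for the design at hand, not only for the worst design in a class.

For example, suppose that some method is $u$-reliable on $\Theta(2p_0,\rho)$. Then the selector in (i) is $u$-reliable at sparsity $p_0$ for all signals above $800\sqrt{\log(17p_0)}\,\rho$.

We next consider exact recovery. Let $\omega_1(p_0,u)$ be the maximum in (5) restricted to pairs with $|S\triangle S'|=1$.

**Corollary 1 (Exact recovery).** *For every design and every $u\ge\max\{6,\log p\}$,*
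$$
\max\Big\{\frac{\omega_1(p_0,u)}{160\sqrt{\log(17p_0)}},\ \frac{\omega(p_0,u)}{280\,p_0^{3/2}}\Big\}\le\rho^{\rm ex}(p_0,u)\le5\,\omega(p_0,u).
$$

For bounded $p_0$, the modulus therefore gives the exact recovery threshold up to constants, however large $p$ is. Without a sparsity bound, one test per predictor is enough.

**Theorem 2 (Selection without sparsity).** *Let $u\ge\max\{6,\log p\}$, $U=\{1,\dots,p\}$ and $\bar\omega_j=\omega_{U,U\setminus\{j\}}(u,b)$. Choose any $\rho_j>5\bar\omega_j$. There is a selector made of $p$ quadratic tests such that*
$$
P_{\beta,V}\Big(\{j:\|R_j\beta_j\|\ge\rho_j\}\subseteq\hat S\subseteq S(\beta)\Big)\ge1-e^{-u}
$$
*for all $V\in\mathcal V$ and all $\beta$ with $\max_j\|\beta_j\|_{\mathbb K}\le b$. Moreover,*
$$
\frac{\max_j\bar\omega_j}{160\sqrt{\log(17p)}}\le\rho^{\rm ex}(p,u)\le5\max_j\bar\omega_j .
$$

The first statement controls false positives without a minimum signal condition. Corollary 1 and Theorem 2 are proved in Section S1.5.

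We now turn to the sieve. Call a design *standardized* if $n^{-1}\sum_i\|X_{ij}\|_{\mathbb H}^2=1$ for all $j$. Let $\omega^{(m)}$ be the modulus of the truncated design $(X_{ij}^{(m)})$.

**Theorem 3 (Sieve dimension).** *Let $u\ge\max\{6,\log p\}$.*

*(i) Suppose that the design is standardized and*
$$
\theta_{m+1}\le\frac{\sigma^2u}{n\,p_0^2\,b^2}. \tag{6}
$$
*Then $\omega^{(m)}(p_0,u)\le3\,\omega(p_0,u)$. For every $\rho>7\,\omega^{(m)}(p_0,u)$, there is a $u$-reliable selector on $\Theta(p_0,\rho)$ that uses only $Y$ and the truncated curves.*

*(ii) Let $\mathcal V=\{\sigma^2I\}$ and $\|R_jh\|=\|h\|_{\mathbb H}$. Suppose that $2\le p_0\le p$, $m\ge2$, $n\ge pm+2$ and $p_0^2\theta_{m+1}\le\theta_1$. There are two standardized designs with the same truncation, each satisfying*
$$
\rho^*(p_0,u)\le b\sqrt{\theta_{m+1}}+34\,\sigma\sqrt{\frac un}\Big(m+\sqrt{\frac{\theta_1}{p_0^2\theta_{m+1}}}\Big). \tag{7}
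$$
*Every selector that uses only $Y$ and the truncated curves has error probability at least $1/2$, for one of these designs and some $\beta\in\Theta(p_0,b\sqrt{\theta_1}/2)$.*

The proof is in Section S1.6. To interpret (ii), fix $K$, $b$ and $\sigma$. Let $m\to\infty$ with $m^2u=o(n)$, and suppose that (6) fails by a diverging factor. Then the full curves allow selection at a vanishing signal, while the truncated curves fail at a constant signal.

For instance, let $p$, $p_0\ge2$ and $u$ be fixed, and let $\theta_l\asymp l^{-\gamma}$ with $\gamma\ge2$. The smallest sieve dimension that serves all standardized designs is then of order $n^{1/\gamma}$. The truncated scores in (ii) are mutually orthogonal, so an irrepresentable condition on the sieve cannot reveal the failure.

Finally, we relate the modulus to the restricted eigenvalue (RE) condition. Let $A_j^{(m)}h=A_jh^{(m)}$ and
$$
e_m=\frac b{\sqrt n}\max_{|S|\le p_0}\sum_{j\in S}\|A_j-A_j^{(m)}\|_{\rm op}.
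$$

**Proposition 1.** *Let $\mathcal V=\{\sigma^2I\}$ and $\|R_jh\|=\|h^{(m)}\|_{\mathbb K}$. Suppose that, for some $\alpha_m>0$, we have $\|A\delta\|^2\ge n\alpha_m^2\sum_j\|\delta_j\|_{\mathbb K}^2$ for all $\delta\in(\mathbb K^{(m)})^p$ with at most $2p_0$ nonzero components. Then*
$$
\omega(p_0,u)\le\frac1{\alpha_m}\Big\{\frac\sigma{\sqrt n}\big(\sqrt{2u}+(8mu)^{1/4}\big)+2e_m\Big\}.
$$

The proof is in Section S1.7. Terms of this form also appear in Wahl (2014, Corollary 2).

The hypothesis follows from the RE condition of Fathi et al. (2025). In their truncated model $e_m=0$, and standardization gives $m\alpha_m^2\le\theta_1$. For fixed $\sigma$ and $K$, a signal of order $\alpha_m^{-3/2}\sqrt{\log p/n}$ is therefore sufficient. Their conditions require a signal much larger than $p_0\,\alpha_m^{-2}\sqrt{\log p/n}$, together with irrepresentability. SOFIA is, however, much cheaper to compute than the selector of Theorem 1.

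## 4 Implementation

Suppose first that each $R_j$ has finite rank. Projecting $g_j$ on $\operatorname{ran}A_j^*+\operatorname{ran}R_j^*$ preserves $A_jg_j$ and $R_jg_j$ and does not increase the norm. The priors can thus be taken finite-dimensional.

Let $\Sigma,\Sigma'\succeq0$ be the covariances of the two priors. Put $C=A\Sigma A^*+V$ and $C'=A\Sigma'A^*+V'$, with $V,V'\in\mathcal V$. Then $\omega_{S,S'}^2(t,b)$ is the supremum of $\rho^2$ subject to the linear constraints (4) for both priors and
$$
\begin{pmatrix}C&Z\\Z^\top&C'\end{pmatrix}\succeq0,\qquad\operatorname{tr}(C+C'-2Z)\le\sigma^2t,
$$
where $Z$ is the cross-covariance of the coupling. This is a semidefinite program for the families $\mathcal V$ listed in Section 2.1. If the signal is measured by $\|h\|_{\mathbb H}$, replacing it by $\|h^{(m)}\|_{\mathbb H}$ changes $\omega^2$ by at most $b^2\theta_{m+1}$.

The test between $S$ and $S'$ uses the concave functions
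$$
a(T)=\inf_{C\in\mathcal C(S,S';\rho)}\operatorname{tr}[(I-T)C],\qquad a'(T)=\inf_{C'\in\mathcal C(S',S;\rho)}\operatorname{tr}[(I-T^{-1})C'].
$$
We choose $T$ to nearly maximize $a+a'$, and declare that $S$ *beats* $S'$ if
$$
2\,Y^\top(I-T)(I+T)^{-1}Y\ge\{a(T)-a'(T)\}/2. \tag{8}
$$
Otherwise $S'$ beats $S$. One test is run for each unordered pair.

Following Birgé (2006), let $\Delta(S)$ be the largest $|S\triangle S'|$ over the supports $S'$ that beat $S$, with $\Delta(S)=0$ if there are none. The selector $\hat S$ minimizes $\Delta$ over supports of size at most $p_0$.

Theorem 1 requires up to $(p+1)^{2p_0}$ convex programs, while Theorem 2 requires $p$. None of them involves the responses.

## 5 Examples

We use coordinates in the orthonormal basis $\{\sqrt{\theta_l}\,v_l\}$ of $\mathbb K$, and take $\|R_jh\|=\|h^{(m)}\|_{\mathbb K}$.

### 5.1 The logarithmic factor is needed

Let $b=1$ and $\mathcal V=\{\sigma^2I\}$. Let $w_1,\dots,w_N$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with $N\le5^m$, and put $p=p_0=N+1$. Let $x$ collect the first $m$ coordinates of $\beta_p$, and let $\zeta_j$ be coordinate $m+1$ of $\beta_j$. Choose the design so that
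$$
Y_j=\sqrt m\,\langle w_j,x\rangle+\zeta_j+\varepsilon_j,\qquad j\le N,
$$
and so that $Nm$ further responses measure the first $m$ coordinates of $\beta_1,\dots,\beta_N$ directly.

The prior $x\sim N(0,I/m)$ is imitated exactly by Gaussian variables $\zeta_j$ of variance one. Hence $\omega=1$.

Now consider fixed coefficients. If $\beta_p=0$, then $\max_{j\le N}|EY_j|\le1$. If $\|x\|\ge8/\sqrt m$, then $\max_{j\le N}|EY_j|\ge3$. For small enough $\sigma$, thresholding therefore recovers the support with error probability below $e^{-pu}$. Thus $\rho^*\le8/\sqrt m$, and $\omega/\rho^*$ is at least a constant multiple of $\sqrt{\log p_0}$.

### 5.2 The covariance operator does not determine the threshold

Let $p=p_0=1$. Let $\mathcal V$ consist of the diagonal matrices with entries in $[\sigma^2/2,\sigma^2]$. Take $Ah=\alpha\sqrt n\,Oh^{(m)}$, where $O$ is an $n\times m$ matrix with orthonormal columns, and assume $\sigma^2m\le2n\alpha^2b^2$. The empirical covariance operator $A^*A/n$ does not depend on $O$.

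If the columns of $O$ are coordinate vectors, take $V=\sigma^2(I-OO^\top/2)$ and $g\sim N(0,\sigma^2I_m/(2n\alpha^2))$. Then $\operatorname{Cov}(Ag)+V=\sigma^2I$, so
$$
\omega^2\ge\sigma^2m/(2n\alpha^2).
$$

Suppose instead that $O$ consists of $m\le n/2$ columns of a normalized Hadamard matrix. Let $P$ and $P'$ project on these columns and on $m$ others. Then $\operatorname{tr}PV=\operatorname{tr}P'V\le\sigma^2m$ for all $V\in\mathcal V$. Couple $z=Ag+\varepsilon$ and a pure noise vector $z'$ at $L^2$ distance at most $\sigma\sqrt u$. We obtain
$$
\|Pz\|_{L^2}\le\|Pz'\|_{L^2}+\sigma\sqrt u=\|P'z'\|_{L^2}+\sigma\sqrt u\le\|P'z\|_{L^2}+2\sigma\sqrt u .
$$
Since $E\|Ag\|^2=\|Pz\|_{L^2}^2-\|P'z\|_{L^2}^2$, it follows that
$$
\omega^2\le4\sigma^2(\sqrt{mu}+u)/(n\alpha^2).
$$
By Corollary 1, for fixed $u\ge6$, the two thresholds differ by a factor of order at least $m^{1/4}$.

## 6 Conclusions and future work

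Under Assumptions 1 and 2, the transport modulus describes the signal needed for reliable selection with any given design, within the factors of Theorem 1. It accounts in one quantity for dependence between predictors, misalignment with $K$, and uncertainty about the errors.

Several questions remain. For growing $p_0<p$, the exact recovery threshold is only bracketed by Corollary 1. The selectors take $b$, $p_0$ and $\mathcal V$ as inputs, and the sparse selector has a cost exponential in $p_0$. Finally, random predictors that are independent of the errors can be handled by conditioning, but predictors containing lagged responses are not covered.

# Supplementary material

## S1 Proofs

### S1.1 Preliminary facts

The function $\omega_{S,S'}(t,b)$ is nondecreasing in both arguments. It also satisfies
$$
\omega_{S,S'}(L^2t,Lb)\le L\,\omega_{S,S'}(t,b),\qquad L\ge1. \tag{S1}
$$
To see this, take a pair that is feasible for the left-hand side. In both members, replace $g$ by $g/L$ and $V$ by $L^{-2}V+(1-L^{-2})\sigma^2I\in\mathcal V$. The pair $(C,C')$ becomes $L^{-2}(C,C')+(1-L^{-2})(\sigma^2I,\sigma^2I)$. By joint convexity, $W^2$ is divided by at least $L^2$.

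Next, let $Z$ be a centered Gaussian element of a Hilbert space with $E\|Z\|^2=1$. For $x>0$,
$$
P(\|Z\|^2>4x)\le\sqrt2\,e^{-x},\qquad P(\|Z\|\le x)\le\sqrt e\,x. \tag{S2}
$$
Indeed, the covariance eigenvalues $\lambda_i$ sum to one. Hence
$$
Ee^{\|Z\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2,\qquad Ee^{-\|Z\|^2/(2x^2)}=\prod_i(1+\lambda_i/x^2)^{-1/2}\le x,
$$
and Markov's inequality gives (S2).

### S1.2 Proof of Lemma 1 and the pairwise test

By scaling, take $\sigma=1$. Replacing $T$ by $T^{-1}$ changes $H$ to $-H$, so it suffices to prove the first inequality. Put $G=T^{-1}-I\succ-I$. Diagonalizing $T$ shows that
$$
y^\top Hy=\min_x\{x^\top Gx+2\|y-x\|^2\}.
$$
Write $Y=\mu+V^{1/2}\xi$ with $\xi\sim N(0,I)$, and let
$$
f(w)=\tfrac14(\mu+V^{1/2}w)^\top G(\mu+V^{1/2}w).
$$
Since $V\preceq I$,
$$
\tfrac14Y^\top HY\le\min_w\{f(w)+\tfrac12\|\xi-w\|^2\}.
$$
After a rotation, $f(w)=c+\sum_i(a_iw_i^2/2+d_iw_i)$ with $a_i\ge-1/2$. The minimum then equals
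$$
c+\sum_i\Big\{\frac{\xi_i^2}2-\frac{(\xi_i-d_i)^2}{2(1+a_i)}\Big\}.
$$
Its exponential has expectation
$$
e^c\prod_i(1+a_i)^{1/2}\le e^{c+\sum_ia_i/2}=e^{Ef(\xi)}.
$$
Finally, $Ef(\xi)=\operatorname{tr}(GC)/4$. ∎

**Lemma S1.** *Let $\mathcal C$ and $\mathcal C'$ be bounded convex sets of positive semidefinite matrices, and let $t>0$. Suppose that $W^2(C,C')\ge25\sigma^2t$ for all $C\in\mathcal C$ and $C'\in\mathcal C'$. Then there is a test between $E[YY^\top]\in\mathcal C$ and $E[YY^\top]\in\mathcal C'$ whose errors are at most $e^{-3t}$, for all Gaussian $Y$ with covariance $V\preceq\sigma^2I$. The test is constant or of the form (8).*

*Proof.* If one set is empty, a constant test works. Otherwise, replace both sets by their closures, which are compact.

The expression in braces in (3) is continuous, linear in $(C,C')$ and concave in $T$. By the minimax theorem of Sion (1958), the minimum over $(C,C')$ and the supremum over $T$ can be exchanged. Hence some $T\succ0$ satisfies $a+a'\ge24\sigma^2t$, where
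$$
a=\min_{C\in\mathcal C}\operatorname{tr}[(I-T)C],\qquad a'=\min_{C'\in\mathcal C'}\operatorname{tr}[(I-T^{-1})C'].
$$
Choose $\mathcal C$ when $Y^\top HY\ge\tau$, where $\tau=(a-a')/2$. By Lemma 1 and Markov's inequality, the two errors are at most $e^{(\tau-a)/(4\sigma^2)}$ and $e^{-(\tau+a')/(4\sigma^2)}$. Both bounds equal $e^{-(a+a')/(8\sigma^2)}\le e^{-3t}$. ∎

### S1.3 Proof of Theorem 1(i)

Let $\rho>5\omega(p_0,u)$ and consider two supports with $|S\triangle S'|=k$. By monotonicity and (S1), $\rho>\omega_{S,S'}(25ku,b)$. Lemma S1 therefore applies to $\mathcal C(S,S';\rho)$ and $\mathcal C(S',S;\rho)$ with $t=ku$.

Suppose that $\beta\in\Theta(p_0,\rho)$ has support $S$. If $\zeta\sim N(0,1)$, the Gaussian element $g=\zeta\beta$ satisfies (4). Thus
$$
E[YY^\top]=\operatorname{Cov}(Ag)+V\in\mathcal C(S,S';\rho)
$$
for every $S'$. Consequently, $S'$ beats $S$ with probability at most $e^{-3u|S\triangle S'|}$.

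Let $\hat S$ be the selector of Section 4. If $\hat S\ne S$, one of the two beats the other, so
$$
|\hat S\triangle S|\le\max\{\Delta(\hat S),\Delta(S)\}=\Delta(S).
$$
At most $p^l$ supports lie at distance $l$ from $S$. Therefore
$$
P(|\hat S\triangle S|\ge k)\le\sum_{l\ge k}p^le^{-3lu}\le\sum_{l\ge k}e^{-2lu}\le e^{-ku}.\qquad∎
$$

### S1.4 Proof of Theorem 1(ii)

Put $b_0=b/\sqrt{\log(17p_0)}$. The proof uses two known devices. The first is to shrink a Gaussian prior by a logarithmic factor so that it satisfies many quadratic constraints (Nemirovski, Roos and Terlaky, 1999; Juditsky and Nemirovski, 2018). The second is to add Gaussian noise in order to pass from a coupling to a divergence bound (see Bobkov, Gentil and Ledoux, 2001).

**Lemma S2.** *Let $|S|,|S'|\le p_0$ and $k=|S\triangle S'|\ge1$. Let $t>0$, $\eta\in(0,1]$ and $0<\rho<\omega_{S,S'}(t,b_0)$. Let $N$ be the number of subsets of $S\triangle S'$ of size at most $\eta k/2$, and put*
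$$
\Theta'=\Theta\big(p_0+\lfloor\eta k/2\rfloor,\ \eta\rho/160\big).
$$
*Then every selector satisfies*
$$
\pi:=\sup_{\beta\in\Theta',\,V\in\mathcal V}P_{\beta,V}\big(|\hat S\triangle S(\beta)|\ge\lceil k/4\rceil\big)\ \ge\ \frac{e^{-t/21}}{8N}.
$$

*Proof.*

**Step 1: coupling.** Take priors $g,g'$ and matrices $V,V'$ that are feasible at level $\rho$ in the definition of $\omega_{S,S'}(t,b_0)$. Let $\varepsilon\sim N(0,V)$ be independent of $g$, and let $\varepsilon'\sim N(0,V')$ be independent of $g'$. Put $z=Ag+\varepsilon$ and $z'=Ag'+\varepsilon'$.

We place these variables on one probability space as follows. Draw $(z,z')$ from an optimal coupling. Then draw $(g,\varepsilon)$ from its conditional law given $z$, and $(g',\varepsilon')$ from its conditional law given $z'$. Each pair keeps its law, and $E\|z-z'\|^2\le\sigma^2t$.

**Step 2: a good event.** Let $F$ be the random set of weak components,
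$$
F=\{j\in S\setminus S':\|R_jg_j\|<\eta\rho/20\}\ \cup\ \{j\in S'\setminus S:\|R_jg_j'\|<\eta\rho/20\}.
$$
Consider the three events
$$
\max_j\max\{\|g_j\|_{\mathbb K},\|g_j'\|_{\mathbb K}\}\le2b,\qquad\|z-z'\|^2\le6\sigma^2t,\qquad|F|\le\eta k/2 .
$$
By (S2), the first fails with probability at most $2p_0\sqrt2/(17p_0)<1/6$. The second fails with probability at most $1/6$. By (S2) again, $E|F|\le\sqrt e\,\eta k/20$, so the third fails with probability at most $\sqrt e/10<1/6$.

All three events thus hold with probability at least $1/2$, and on their intersection $F$ takes at most $N$ values. Hence there is a deterministic set $F_0$ with $|F_0|\le\eta k/2$ such that
$$
\mathcal E=\{\text{the three events hold and }F=F_0\}
$$
has probability at least $1/(2N)$.

**Step 3: restoring the minimum signal.** Let $J=(S\cap S')\cup F_0$. For $j\in J$, choose a deterministic $\phi_j$ with $\|\phi_j\|_{\mathbb K}=3b/4$ and $\|R_j\phi_j\|\ge br/2$. Put $\phi_j=0$ for $j\notin J$, and define
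$$
\beta=\phi+g/8,\qquad\beta'=\phi+g'/8 .
$$
On $\mathcal E$, all components of $\beta$ have $\mathbb K$-norm at most $b$. For $j\in J$, we have $\|R_j\beta_j\|\ge br/4\ge\rho/4$. For $j\in S\setminus J$, the definition of $F$ gives $\|R_j\beta_j\|\ge\eta\rho/160$. All other components vanish.

So, on $\mathcal E$, $\beta$ belongs to $\Theta'$ and has support $S_1=S\cup F_0$. Likewise, $\beta'$ belongs to $\Theta'$ and has support $S_1'=S'\cup F_0$. Since $|S_1\triangle S_1'|=k-|F_0|\ge k/2$, the sets
$$
B=\{y:|\hat S(y)\triangle S_1|\ge\lceil k/4\rceil\},\qquad B'=\{y:|\hat S(y)\triangle S_1'|\ge\lceil k/4\rceil\}
$$
cover $\mathbb R^n$.

**Step 4: two ways of conditioning.** Let $\xi\sim N(0,63\sigma^2I/64)$ be independent of everything else. Define
$$
Y=A\phi+z/8+\xi,\qquad Y'=A\phi+z'/8+\xi .
$$
Given $g$ alone, $Y$ follows model (1) with coefficients $\beta$ and error covariance $(V+63\sigma^2I)/64\in\mathcal V$. The event $\{\beta\in\Theta',\,S(\beta)=S_1\}$ depends only on $g$ and contains $\mathcal E$. Therefore $P(\mathcal E,\,Y\in B)\le\pi$. In the same way, $P(\mathcal E,\,Y'\in B')\le\pi$.

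Given $(g,\varepsilon,g',\varepsilon')$, the vectors $Y$ and $Y'$ are Gaussian with covariance $63\sigma^2I/64$, and their means differ by $(z-z')/8$. On $\mathcal E$, their Kullback–Leibler divergence is
$$
\frac{\|z-z'\|^2}{126\sigma^2}\le\frac t{21}.
$$
The Bretagnolle–Huber inequality states that $Q(B)+Q'(B^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$ for any two laws $Q,Q'$ (Tsybakov, 2009, Lemma 2.6). We apply it conditionally, use $B^c\subseteq B'$, and integrate over $\mathcal E$. This gives
$$
2\pi\ge P(\mathcal E,\,Y\in B)+P(\mathcal E,\,Y'\in B')\ge\frac1{2N}\cdot\frac12e^{-t/21}.\qquad∎
$$

To prove Theorem 1(ii), apply Lemma S2 with $t=ku$. Put $\kappa=\lceil k/4\rceil$. Since $N\le2^k$, $k\le4\kappa$ and $u\ge6$,
$$
\log(8N)+\frac{ku}{21}\le7\kappa\log2+\frac{4\kappa u}{21}<\kappa u,
$$
where the last step uses $7\log2<34/7$. Thus $\pi>e^{-\kappa u}$, and no selector is $u$-reliable on $\Theta'$.

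As $k\le2p_0$, the sparsity of $\Theta'$ is at most $\lfloor(1+\eta)p_0\rfloor$. Letting $\rho$ increase to $\omega_{S,S'}(ku,b_0)$ and using (S1), we obtain
$$
\rho^*\big(\lfloor(1+\eta)p_0\rfloor,u\big)\ge\frac\eta{160}\,\omega_{S,S'}(ku,b_0)\ge\frac{\eta\,\omega_{S,S'}(ku,b)}{160\sqrt{\log(17p_0)}}.
$$
Maximizing over pairs completes the proof. ∎

### S1.5 Proofs of Corollary 1 and Theorem 2

The upper bound in Corollary 1 follows from Theorem 1(i).

For the lower bounds, apply Lemma S2 with $t=u$ and $\eta k<2$. Then $N=1$, the sparsity stays at $p_0$, and the error probability is at least $e^{-u/21}/8>e^{-u}$. Hence
$$
\rho^{\rm ex}(p_0,u)\ge\frac\eta{160}\,\omega_{S,S'}(u,b_0).
$$
For $k=1$, take $\eta=1$ and use (S1). This gives the first lower bound.

For a general pair, let $\eta$ increase to $1/p_0$. Both $k$ and $\log(17p_0)$ are at most $3p_0$, so (S1) gives
$$
\omega_{S,S'}(ku,b)\le\sqrt{3p_0}\;\omega_{S,S'}(u,b_0).
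$$
Since $160\sqrt3<280$, the second lower bound follows.

For Theorem 2, apply Lemma S1 with $t=u$ to $\mathcal C(U,U\setminus\{j\};\rho_j)$ and $\mathcal C(U\setminus\{j\},U;\rho_j)$. As in Section S1.3, the first set contains $E[YY^\top]$ whenever $\|R_j\beta_j\|\ge\rho_j$. The second contains it whenever $\beta_j=0$. Select $j$ when the test chooses the first set. The probability that some test errs is at most $pe^{-3u}\le e^{-u}$. The lower bound is the case $k=1$, $p_0=p$ above. ∎

### S1.6 Proof of Theorem 3

*(i)* Standardization gives
$$
\|A_j(h-h^{(m)})\|\le\sqrt n\,\|h-h^{(m)}\|_{\mathbb H}\le\sqrt{n\theta_{m+1}}\,\|h\|_{\mathbb K}.
$$
Let $g$ satisfy (4) with $|S|\le p_0$. Coupling the full and truncated models through the same $g$ and the same error, we obtain
$$
W\big(\operatorname{Cov}(Ag)+V,\ \operatorname{Cov}(A^{(m)}g)+V\big)\le p_0b\sqrt{n\theta_{m+1}}\le\sigma\sqrt u. \tag{S3}
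$$
By the triangle inequality and (S1),
$$
\omega^{(m)}_{S,S'}(ku,b)\le\omega_{S,S'}(9ku,b)\le3\,\omega_{S,S'}(ku,b).
$$

Now let $\rho>7\omega^{(m)}(p_0,u)$. For supports at distance $k$, the two sets of matrices of the truncated design are at $W$-distance at least $7\sigma\sqrt{ku}$. Enlarge each set by all positive semidefinite matrices within distance $\sigma\sqrt u$ of one of its elements.

The enlarged sets depend only on the truncated curves. They are bounded, and they are convex because $W^2$ is jointly convex. By (S3), they contain the corresponding sets of the full design. They are at distance at least $5\sigma\sqrt{ku}$ from each other. The argument of Section S1.3 therefore applies to them without change.

*(ii)* Choose mutually orthogonal centered vectors $h_0$ and $h_{jl}$ in $\mathbb R^n$, for $j\le p$ and $l\le m$, each of norm $\sqrt n$. Put
$$
a=\frac{p_0-1}2\sqrt{\frac{\theta_{m+1}}{\theta_1}}\le\frac12 .
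$$
For $l\le m$, let the score vector $(\langle X_{ij},v_l\rangle_{\mathbb H})_{i\le n}$ be $c_{jl}h_{jl}$, where
$$
c_{11}=a,\qquad c_{1l}=\sqrt{\frac{1-a^2}{m-1}}\ \ (l\ge2),\qquad c_{jl}=\frac1{\sqrt{2m}}\ \ (j\ge2).
$$
For $j\ge2$, let the score vector on $v_{m+1}$ be $(h_0+h_{11})/2$ in design $+$, and $(h_0-h_{11})/2$ in design $-$. All remaining scores vanish. Both designs are standardized, and they have the same truncation.

*Failure of truncated selectors.* Let
$$
\beta_j=\tfrac b2\big(\sqrt{\theta_1}\,v_1+\sqrt{\theta_{m+1}}\,v_{m+1}\big)\quad(2\le j\le p_0),\qquad\beta_j=0\quad(j>p_0).
$$
Take $\beta_1=0$ in design $+$, and $\beta_1=b\sqrt{\theta_1}\,v_1$ in design $-$. Both parameters lie in $\Theta(p_0,b\sqrt{\theta_1}/2)$, and their supports differ. The two mean vectors differ by
$$
\Big\{(p_0-1)\frac b2\sqrt{\theta_{m+1}}-ab\sqrt{\theta_1}\Big\}h_{11}=0 .
$$
A selector based on $Y$ and the truncated curves thus has the same law in both cases. It errs with probability at least $1/2$ in one of them.

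*Proof of (7).* In design $\pm$, estimate $\langle\beta_1,v_1\rangle_{\mathbb H}$ by $\langle h_{11}\mp h_0,Y\rangle/(na)$. Estimate each other $\langle\beta_j,v_l\rangle_{\mathbb H}$ with $l\le m$ by $\langle h_{jl},Y\rangle/(nc_{jl})$. This gives independent, unbiased Gaussian estimators $\hat\beta_j$ of $\beta_j^{(m)}$, with
$$
E\|\hat\beta_j-\beta_j^{(m)}\|_{\mathbb H}^2\le2\sigma^2(a^{-2}+m^2)/n .
$$
Let $\lambda^2=18u\sigma^2(a^{-2}+m^2)/n$. By (S2), each error exceeds $\lambda$ with probability at most $\sqrt2\,e^{-9u/4}\le e^{-2u}$.

Select $j$ when $\|\hat\beta_j\|_{\mathbb H}>\lambda$. If $\rho>b\sqrt{\theta_{m+1}}+2\lambda$, a mistake on predictor $j$ requires an error above $\lambda$. By independence, $k$ or more mistakes have probability at most $p^ke^{-2ku}\le e^{-ku}$. Finally, $a^{-1}\le4\sqrt{\theta_1/(p_0^2\theta_{m+1})}$ and $8\sqrt{18}<34$, which gives (7). ∎

### S1.7 Proof of Proposition 1

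Let $g,g'$ be feasible at level $\rho$ for $\omega_{S,S'}(ku,b)$, where $k=|S\triangle S'|$. By symmetry, assume that $D=S\setminus S'$ has $d\ge k/2$ elements.

Let $L$ be the map that fits least squares on the truncated predictors in $S\cup S'$ and returns the components in $D$. By hypothesis,
$$
\|L\|_{\rm op}\le\ell:=(\alpha_m\sqrt n)^{-1}.
$$
The rank of $L$ is at most $dm$, so $\nu:=E\|L\varepsilon\|^2\le\sigma^2\ell^2dm$.

The map $L$ reproduces truncated coefficients exactly, and $g'$ vanishes on $D$. With $q=e_m/\alpha_m$, it follows that
$$
x:=\|LAg\|_{L^2}\ge\sqrt d\,\rho-q,\qquad\|LAg'\|_{L^2}\le q .
$$
Apply $L$ to an optimal coupling of the two responses, and put $w=\ell\sigma\sqrt{2du}$. The triangle inequality in $L^2$ gives
$$
\sqrt{x^2+\nu}\le\sqrt{q^2+\nu}+w .
$$
Squaring yields $x^2\le(q+w)^2+2w\sqrt\nu$. Therefore
$$
\sqrt d\,\rho\le2q+w+(2w\sqrt\nu)^{1/2}\le2q+\ell\sigma\sqrt d\,\big\{\sqrt{2u}+(8mu)^{1/4}\big\}.
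$$
Dividing by $\sqrt d\ge1$ completes the proof. ∎
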